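# Weight decay generalizes more slowly than the data cover predicts, and depth can make it slower still

Claude

*Autonomous unpublished manuscript*

## Abstract

If two classes are at distance $\delta$ and lie on a set of intrinsic dimension $k$, the nearest neighbor rule has error $O(\delta^{-k}/n)$ after $n$ samples. Jin, Lu, Tang and Karniadakis obtained cover-based bounds for neural networks by assuming that training returns a network that is smooth at scale $\delta$, and they left the lower bound open. We study ReLU networks of unrestricted width trained with weight decay, and assume no smoothness. With one hidden layer and data in $\mathbb R^d$, the worst-case error is $\min\{1,\delta^{-k^*}/n\}$ up to logarithms, where $k^*=k(k+3)/(k+2+k/d)$. This exponent exceeds $k$ whenever $k<d$, and no choice of the regularization parameter improves it. Depth can increase the exponent. On one-dimensional data it is below $4/3$ with one hidden layer, but at least $8/5-o(1)$ with two or more as $d\to\infty$. Under path-norm regularization it is below $2$ at each depth and tends to $2$ as depth and dimension grow. Consequently, the smoothness assumption and the resulting error bound both fail by a power of $n$ at every depth, without any label noise.

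## 1. Introduction

A natural explanation of generalization is geometric. A test point usually lies near a training point with the same label, and a smooth classifier treats the two alike. Jin et al. (2019) made this quantitative. They measured how well a training set $\mathcal T$ covers the distribution by its *total cover* $\rho_{\mathcal T}$ and *cover complexity* $CC(\mathcal T)$, and the smoothness of a network by its inverse modulus of continuity $\delta_f$. Their Theorem 3.4 bounds the expected error by

$$\mathcal E(f)\le\frac{\sqrt d\,(1-\rho_{\mathcal T})}{\min(\delta_0,\kappa\delta_{\mathcal T})},\qquad\text{provided that }\ \delta_f\ge\kappa\delta_{\mathcal T}.\tag{1}$$

Here $\delta_0$ and $\delta_{\mathcal T}$ are the gaps between the classes in the population and in the sample, and $\kappa>0$ is independent of $\mathcal T$. They supported the assumption by experiments, observed errors roughly proportional to $CC(\mathcal T)$, and noted that a lower bound was missing. The underlying question is whether trained networks generalize as well as the cover of the data allows.

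We address this question for networks that minimize a norm of their weights. Such networks are the target of weight decay (Neyshabur et al., 2015; Wei et al., 2019) and, under convergence assumptions, the limit of gradient flow on wide shallow networks (Chizat and Bach, 2020).

Three lines of work are related. The first shows that networks whose *size* is tuned attain rates governed by the intrinsic dimension (Nakada and Imaizumi, 2020; Chen et al., 2022; Nagler and Langer, 2026). The second controls the *norm*. It gives adaptivity to linear subspaces (Bach, 2017), sharp entropy bounds and near-minimax rates on full-dimensional domains (Siegel and Xu, 2024; Parhi and Nowak, 2023; Yang and Zhou, 2024), and function spaces for deep networks (E and Wojtowytsch, 2020; Nakhleh and Nowak, 2026). The third finds failures of norm minimization, using label noise (Joshi et al., 2024) or growing dimension (Ardeshir et al., 2023; Parkinson et al., 2024). From the last two papers we take the idea of showing that memorizing a sample is cheaper than learning the target.

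In our setting the dimension is fixed, the labels are noiseless, and the classes are separated. We prove the following.

- With one hidden layer, the worst-case learning curve is determined up to logarithms for every intrinsic dimension $k<d$. It is polynomially worse than that of the nearest neighbor rule.
- On some one-dimensional data, all deeper networks are polynomially worse than networks with one hidden layer. For the path norm, such reverse depth separations occur infinitely often.
- At every depth, both the assumption and the conclusion in (1) fail by a power of the sample size.

Section 2 gives the definitions and Section 3 states the bounds. Sections 4 and 5 discuss and summarize them. The proofs are in the appendices.

## 2. Preliminaries

Positive constants $c,C$ may change from line to line. They may depend on fixed parameters such as $k,d,l,A,\eta$, but never on $n$ or $\delta$. The symbols $\lesssim$ and $\asymp$ hide such constants.

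### 2.1. Separated problems and their cover

Let $\mathcal N(S,\rho)$ be the least number of closed balls of radius $\rho$ that cover $S$. Fix $A\ge1$ and let $0<\delta\le1$.

**Definition 2.1 (Separated problem).** A problem in $\mathcal P(k,d,\delta)$ consists of compact sets $S_+,S_-\subset[0,1]^d$ at distance at least $\delta$ and a probability measure $\mu$ on $S=S_+\cup S_-$, where
$$\mathcal N(S,\rho)\le A\rho^{-k}\qquad(0<\rho\le1).$$
The label is $y(x)=\pm1$ on $S_\pm$. The training set $\mathcal T$ consists of $n$ independent draws from $\mu$. The expected error of $f$ is $\mathcal E(f)=\mu\{x:y(x)f(x)\le0\}$.

Giving both labels to points outside $S$ yields an ideal label function in the sense of Jin et al., with $\delta_0=\operatorname{dist}(S_+,S_-)$. Their cover quantities can be written with distances, truncated at $\sqrt d$. Let $d_{ij}$ be the mean distance from a point of class $j$ to the training points of class $i$. Then

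$$\sqrt d\,(1-\rho_{\mathcal T})=\mathbb E_{x\sim\mu}\operatorname{dist}(x,\mathcal T),\qquad CC(\mathcal T)=\frac{2\,\mathbb E_{x\sim\mu}\operatorname{dist}(x,\mathcal T)}{d_{+-}+d_{-+}-d_{++}-d_{--}}.\tag{2}$$

Partition $S$ into $\mathcal N(S,\rho)$ sets of diameter at most $2\rho$. Since $t(1-t)^n\le1/n$ on $[0,1]$,

$$\mathbb P_{x,\mathcal T}\{\operatorname{dist}(x,\mathcal T)>2\rho\}\le\mathcal N(S,\rho)/n.\tag{3}$$

With $\rho=\delta/3$, this shows that the nearest neighbor rule has mean error $O(\delta^{-k}/n)$.

### 2.2. Networks and training

Let $\sigma(t)=\max(t,0)$. A network of depth $l\ge2$ is
$$f(x)=W_l\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_l\in\mathbb R,$$
with arbitrary finite widths. Its *cost* $\Pi(f)$ is one of
$$\Pi_F(f)=\prod_{j=1}^l\|W_j\|_F,\qquad\Pi_P(f)=|W_l|\cdots|W_2|\,\bar w.$$
In the *path norm* $\Pi_P$, absolute values are entrywise and $\bar w$ lists the Euclidean norms of the rows of $W_1$. Rescaling layers without changing $f$ reduces the weight decay penalty $\sum_j\|W_j\|_F^2$ to $l\,\Pi_F^{2/l}$. We therefore put $\beta=2/l$ for $\Pi_F$, and $\beta=1$ for $\Pi_P$.

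**Definition 2.2 (Trained network).** Fix the depth and the cost. A network *fits* $\mathcal T$ if $y(x)f(x)\ge1$ on $\mathcal T$.

1. A *minimum-norm network* fits $\mathcal T$ at a cost at most twice the infimum over all networks that fit $\mathcal T$.
2. A *regularized network* minimizes
$$\frac1n\sum_{x\in\mathcal T}\ln\big(1+e^{-y(x)f(x)}\big)+\lambda\,\Pi(f)^\beta$$
to within a factor of two, for some $\lambda>0$ that may depend on $\mathcal T$ and $\mu$.

A *trained network* is a network of either kind.

Exact minimizers are included, and the factor two could be any constant. Results hold for both costs unless stated otherwise.

## 3. Upper and lower bounds for the expected error

We begin with one hidden layer.

**Theorem 3.1 (Sharp learning curve).** *Let $l=2$, let $1\le k<d$ be integers, and put*
$$k^*=\frac{k(k+3)}{k+2+k/d}.$$

*(i) For every problem in $\mathcal P(k,d,\delta)$ and $n\ge2$, with probability at least $1-1/n$ every minimum-norm network satisfies*
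$$\mathcal E(f)\le C\,\frac{\delta^{-k^*}\ln^2n}{n}.$$

*(ii) For all $\delta\le c$ and $n\ge C$ there is a problem in $\mathcal P(k,d,\delta)$ on which, with probability at least $1/2$, every trained network satisfies*
$$\mathcal E(f)\ge c\,\min\Big\{1,\ \frac{\delta^{-k^*}}{n\ln(1/\delta)}\Big\}.$$

*Proof.* See Appendices B and C. ∎

We have $k<k^*<d$. For one-dimensional data in the plane, the network needs about $\delta^{-8/7}$ samples, although $O(\delta^{-1})$ samples already cover the data at scale $\delta$. For $k=1$ and any $d$, the exponent is $4d/(3d+1)<4/3$.

The next two theorems treat $k=1$ at all depths.

**Theorem 3.2 (Upper bound at every depth).** *Let $l\ge2$, $\eta>0$ and $\alpha_l=2-2/(2^l-1)$. For every problem in $\mathcal P(1,d,\delta)$ and $n\ge2$, with probability at least $1-1/n$ every minimum-norm network satisfies*
$$\mathcal E(f)\le C\,\frac{\delta^{-\alpha_l-\eta}\ln^2n}{n}.$$

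**Theorem 3.3 (Lower bounds for deep networks).** *For every $\eta>0$ there are $d_0$ and $l_0$ with the following property. Let $d\ge d_0$, and suppose that either*

*(i) $l\ge3$ and $\alpha=8/5$, or*

*(ii) $l\ge l_0$, the cost is $\Pi_P$, and $\alpha=2$.*

*Then for all $\delta\le c$ and $n\ge\delta^{-\alpha}$ there is a problem in $\mathcal P(1,d,\delta)$ on which, with probability at least $1/2$, every trained network satisfies*
$$\mathcal E(f)\ge\delta^{-\alpha+\eta}/n.$$

*Proofs.* See Appendices D and E. ∎

The upper bounds hold for every problem, so these are separations on a common distribution. For example, take the problem of part (i) with $n\approx\delta^{-8/5}$. The deep network has error at least about $\delta^\eta$, while one hidden layer achieves $O(\delta^{4/15})$. Likewise, since $\alpha_l<2$, every depth is polynomially better in the worst case than all sufficiently large depths, for the path norm in high enough dimension.

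We now return to (1). As in Jin et al., $\delta_f$ is the inverse modulus of continuity of the softmax output, evaluated at $e^{-L_f^{\max}}-1/2$, where $L_f^{\max}$ is the largest training loss.

**Corollary 3.4 (Failure of the cover bound).** *Let $l=2$ and $d\ge2$, or let $l\ge3$ and let $d$ exceed an absolute constant. For every large $n$ there is a problem with $k=1$ on which, with probability at least $1/3$, every trained network satisfies*
$$\mathcal E(f)\ge n^c\,\frac{\sqrt d\,(1-\rho_{\mathcal T})}{\delta_0},\qquad\mathcal E(f)\ge n^c\,|CC(\mathcal T)|.$$
*On the same event, every trained network that classifies $\mathcal T$ correctly has $\delta_f\le n^{-c}\delta_{\mathcal T}$. For $l=2$, moreover, $\mathcal E(f)\ge c$.*

*Proof.* See Appendix F. ∎

## 4. Discussion

The lower bounds share one mechanism. A low-dimensional set can have small offsets in the remaining directions, and these offsets identify individual points. Neurons nearly parallel to the data read them cheaply. Until the sample is polynomially larger than the cover, identifying the training points costs less than resolving the class boundary. Further layers let a neuron be switched on and off in different regions. This makes memorization cheaper, while the cost of a boundary that alternates along a line stays the same.

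Parkinson et al. (2024) proved that depth three cannot need superpolynomially many samples, in the dimension, when depth two needs polynomially many. Theorem 3.3 is consistent with this. It shows that a polynomial loss in $1/\delta$ does occur.

The results have three limitations.

- They concern approximate global minimizers, and say nothing about a particular run of gradient descent.
- They are worst-case statements. The hard distributions have finite support and unequal class masses, so they do not contradict the empirical law of Jin et al. on images. For $l=2$ in Corollary 3.4, both masses are bounded below.
- The exponent at a fixed depth $l\ge3$ remains undetermined. At depth three, its supremum over $d$ lies between $8/5$ and $12/7$.

## 5. Conclusion

The cover of the training set does not control the error of norm-minimizing ReLU networks at the scale of the class gap. With one hidden layer, the correct worst-case exponent is $k^*$, which depends on the ambient dimension as well as the intrinsic one. On one-dimensional data, more layers can increase it. A guarantee such as (1) therefore requires further assumptions on the data, or a training method that enforces smoothness in another way.

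## Appendix A. Auxiliary results

Let $\mathcal B_1$ be the affine functions with gradient norm at most one, and let
$$\mathcal B_{j+1}=\Big\{b+\sum_ia_i\sigma(g_i):\ b\in\mathbb R,\ \sum_i|a_i|\le1,\ g_i\in\mathcal B_j\Big\}.$$
These classes are convex, symmetric and 1-Lipschitz. For $M>0$, the class $M\mathcal B_l$ consists of the depth-$l$ networks with $\Pi_P\le M$. Cauchy–Schwarz gives $\Pi_P\le\Pi_F$, and for $l=2$ equality is reached by rescaling neurons.

On a finite set, a network can be deepened at no cost by writing $f=\sigma(f+b)-b$ with $b$ large. On such a set, Carathéodory's theorem also replaces an integral of neurons by a finite sum of no greater total weight. We write $\psi(t)=\sigma(t)-\sigma(t-1)$ for clipping to $[0,1]$.

A similarity of the input multiplies all costs by one factor, so it preserves Definition 2.2. For the lower bounds it therefore suffices to build problems in $[-2,2]^d$ with $\mathcal N(S,\rho)\lesssim\rho^{-k}$ and gap at least a large constant times $\delta$.

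A class $\mathcal F$ *$t$-shatters* $x_1,\dots,x_n$ if there are levels $c_i$ such that, for every choice of signs $\epsilon_i$, some $f\in\mathcal F$ has $\epsilon_i(f(x_i)-c_i)\ge t$ for all $i$. The largest such $n$ is $\operatorname{fat}_{\mathcal F}(t)$. We use the standard symmetrization, contraction, Dudley, bounded-difference and sub-Gaussian maximal inequalities, together with the following results.

- **(F1)** With probability at least $1-1/n$, every $f\in\mathcal F$ that fits $\mathcal T$ has $\mathcal E(f)\lesssim(1+\operatorname{fat}_{\mathcal F}(1/16))\ln^2n/n$ (Bartlett, 1998).
- **(F2)** Let $\mathcal F$ be uniformly bounded on $n$ points and $0<t\le1$. Its log covering number at radius $t$ is $\lesssim(1+\operatorname{fat}_{\mathcal F}(ct))\ln^2(2n/t)$ in the sup norm (Alon et al., 1997). It is $\lesssim(1+\operatorname{fat}_{\mathcal F}(ct))\ln(2/t)$ in normalized $\ell^2$ (Mendelson and Vershynin, 2003).
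- **(F3)** Suppose a set family has $O(j^d)$ traces on any $j$ points. Under any probability measure, a subfamily whose pairwise symmetric differences have measure at least $t$ has size $O(t^{-d})$ (Haussler, 1995; Matoušek, 1999, Chapter 5).
- **(F4)** Under a centered Gaussian measure, an intersection of symmetric slabs has measure at least the product of their measures (Šidák, 1967).
- **(F5)** Convex functions on $[0,1]$ with bounded values and slopes have sup-norm log covering number $O(t^{-1/2})$ (Bronshtein, 1976).

Fix a smooth $\varphi\ge0$ that equals one on the ball of radius $1/4$ and vanishes outside the open unit ball. The Sobolev estimate below is known (Mao et al., 2024). We include its proof because we also need a pointwise bound.

**Lemma A.1 (Representation).** *There are a finite measure space $\Theta$, affine functions $\ell_\theta\in\mathcal B_1$ with $|\ell_\theta|\le2$ on the unit ball, and a linear map $g\mapsto a_g$ on $C_c^\infty(\mathbb R^d)$ such that*
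$$g(x)=\int_\Theta a_g(\theta)\,\sigma(\ell_\theta(x))\,d\theta\qquad(|x|\le1).$$
*We have $\|a_g\|_{L^1}\lesssim\|g\|_{H^{(d+3)/2}}$. If $g=\varphi(q(\cdot-z))$ with $q\ge1$, then $\|a_g\|_\infty\lesssim q^2$.*

*Proof.* Fourier inversion gives $g(x)=\int_{|w|=1}G_w(w\cdot x)\,dw$, where
$$G_w(t)=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\hat g(\tau w)\,\tau^{d-1}e^{i\tau t}\,d\tau.$$
For $|t|\le1$, Taylor's formula reads
$$G_w(t)=G_w(-1)\sigma(1)+G_w'(-1)\sigma(t+1)+\int_{-1}^1G_w''(b)\sigma(t-b)\,db.$$
This defines $a_g$. The one-dimensional Sobolev inequality gives $\|a_g\|_{L^1}^2\lesssim\int\|G_w\|_{H^2(\mathbb R)}^2dw$. By Plancherel's theorem, the right side is $\lesssim\int|\hat g(\xi)|^2(1+|\xi|)^{d+3}d\xi$. For the bump, $|\hat g(\xi)|=q^{-d}|\hat\varphi(\xi/q)|$, so $|G_w^{(j)}|\lesssim q^j$. ∎

**Lemma A.2 (Cost of separation).** *Let $Z_+,Z_-$ be finite subsets of a ball of constant radius, at distance at least $\rho$, where $\rho\le1$. Some depth-two network satisfies $\pm f\ge1$ on $Z_\pm$ and has cost $\lesssim\mathcal N(Z_-,\rho/10)^{1/2}\rho^{-3/2}$.*

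*Proof.* Let $Y$ be a maximal $\rho/4$-separated subset of $Z_-$, so that $|Y|\le\mathcal N(Z_-,\rho/10)$. Put $g=\sum_{z\in Y}\varphi((\cdot-z)/\rho)$. Then $g\ge1$ on $Z_-$ and $g=0$ on $Z_+$. The supports have bounded overlap, so
$$\|g\|_{H^{(d+3)/2}}^2\le\|g\|_{L^2}\|g\|_{H^{d+3}}\lesssim|Y|\rho^{-3}.$$
Apply Lemma A.1 after a constant rescaling, and take $f=1-2g$ on $Z_+\cup Z_-$. ∎

It follows that, on any problem in $\mathcal P(k,d,\delta)$,

$$\text{every minimum-norm network lies in }C\delta^{-(k+3)/2}\,\mathcal B_l.\tag{4}$$

**Lemma A.3 (Pairing).** *Suppose $\mathcal B_j$ $t$-shatters $n\ge C$ points of a set with covering numbers $O(\rho^{-k})$. Then among them are $n'\ge n/4$ disjoint pairs $x_i,x_i'$ with $|x_i-x_i'|\le r:=Cn^{-1/k}$, and*
$$\sup_{g\in\mathcal B_j}\sum_ia_i\big(g(x_i)-g(x_i')\big)\ge2t\|a\|_1\qquad(a\in\mathbb R^{n'}).$$

*Proof.* Partition the points into at most $n/2$ sets of diameter at most $r$, and form pairs within each set. If $f_\epsilon$ realizes the signs $\epsilon$, then $(f_\epsilon-f_{-\epsilon})/2\in\mathcal B_j$ realizes them with all levels zero. Give $x_i$ the sign of $a_i$, and $x_i'$ the opposite sign. ∎

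**Lemma A.4 (Training).** *There are constants $C_0,p_0>0$ with the following property. Let $S_\pm$ be finite, $n\ge C_0|S_+|$ and $\pi_-\le p_0/20$. Let*
$$\mu=(1-\pi_-)\operatorname{Unif}(S_+)+\pi_-\operatorname{Unif}(S_-).$$
*With probability at least $0.9$, the following holds. If a network of cost at most $M_0$, where $M_0>0$, fits $\mathcal T$, then every trained network has a positive multiple $f\in CM_0\mathcal B_l$ with $f\ge1$ on at least $99.5\%$ of $S_+$.*

*Proof.* Take $C_0$ large. By the inequalities of Markov and Chebyshev, with probability at least $0.9$ there are at most $p_0n$ negative samples, and $99.9\%$ of the points of $S_+$ are each drawn at least $n/(2|S_+|)$ times. It then suffices to find a multiple in $CM_0\mathcal B_l$ with $yf\ge1$ on $99.9\%$ of the samples. This is immediate for minimum-norm networks.

For a regularized network $f$, put $\zeta=\min(\lambda M_0^\beta,p_0)$ and $t=\ln(1/\zeta)\ge2$.

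- If $\zeta=\lambda M_0^\beta$, then $t$ times the fitting network has objective at most $2\zeta t^\beta$. Hence $\Pi(f)\le4^{1/\beta}tM_0$.
- Otherwise the constant function $t$ has objective at most $2\zeta t$. Hence $\Pi(f)\le(4t)^{1/\beta}M_0$, and $t=\ln(1/p_0)$ is a constant.

In both cases $2f/t$ has cost $O(M_0)$, and $f$ has mean loss at most $4te^{-t}$. A sample with $yf<t/2$ has loss at least $e^{-t/2}/2$. The fraction of such samples is therefore at most $8te^{-t/2}$, which is below $10^{-3}$ if $p_0$ is small. ∎

## Appendix B. Proof of Theorem 3.1(i)

Put
$$\gamma=\frac12+\frac1k+\frac1{2d},\qquad\text{so that}\qquad k^*=\frac{k+3}{2\gamma}.$$
For $k=d$, this $\gamma$ is the entropy exponent of Siegel and Xu (2024). The next proof adapts the chaining method of discrepancy theory (Matoušek, 1999).

**Lemma B.1.** *On a subset of $\mathbb R^d$ with covering numbers $O(\rho^{-k})$, we have $\operatorname{fat}_{\mathcal B_2}(t)\lesssim1+t^{-1/\gamma}$.*

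*Proof.* Suppose $n\ge C$ points are $t$-shattered, and take the pairs of Lemma A.3. For $\theta=(w,b)$ with $\|w\|_\infty=1$, define $v_\theta\in[-1,1]^{n'}$ by
$$v_\theta(i)=\frac{\sigma(w\cdot x_i+b)-\sigma(w\cdot x_i'+b)}{\sqrt d\,r}.$$
It suffices to find $a\in\mathbb R^{n'}$ with

$$\|a\|_1\ge n'/4,\qquad\sup_\theta|\langle a,v_\theta\rangle|\lesssim n^{1/2-1/(2d)}.\tag{5}$$

Indeed, Lemma A.3 then gives $tn\lesssim n^{-1/k}n^{1/2-1/(2d)}$, that is, $n^\gamma\lesssim1/t$.

Consider the sets $\{(i,\tau):\tau<v_\theta(i)\}$ in $\{1,\dots,n'\}\times[-1,1]$. Membership of a given point is determined by the signs of five affine functions of $\theta$. The parameter ranges over $2d$ affine spaces of dimension $d$, so there are $O(j^d)$ traces on $j$ points. The uniform measure of a symmetric difference is at least $\|v_\theta-v_{\theta'}\|_2^2/(4n')$. By (F3), the family $\{v_\theta\}$ has $\varepsilon\sqrt{n'}$-nets of size at most $C_1\varepsilon^{-2d}$.

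Take such nets $G_j$ at $\varepsilon_j=2^{-j}(2C_1/n')^{1/(2d)}$, so that $|G_j|\le4^{dj}n'/2$. Link each $v\in G_j$, $j\ge1$, to a nearest $v'\in G_{j-1}$. Let $a$ be a standard Gaussian vector in $G_0^\perp$. By (F4), for a large constant $K$ the inequalities
$$|\langle a,v-v'\rangle|\le Kj\,\varepsilon_{j-1}\sqrt{n'}\qquad(j\ge1,\ v\in G_j)$$
hold simultaneously with probability at least
$$\prod_{j\ge1}\big(1-2e^{-K^2j^2/2}\big)^{4^{dj}n'}\ge e^{-n'/200}.$$
Summing them along chains gives the second part of (5).

Let $P$ be the projection onto $G_0^\perp$. Then
$$\mathbb E\|a\|_1=\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge\sqrt{2/\pi}\,\operatorname{tr}P\ge0.39n'.$$
The $\ell^1$ norm is $\sqrt{n'}$-Lipschitz, so Gaussian concentration gives $\mathbb P\{\|a\|_1<n'/4\}\le e^{-0.009n'}$. This is smaller than $e^{-n'/200}$, so some $a$ satisfies (5). ∎

Part (i) follows from (4), Lemma B.1 and (F1). ∎

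## Appendix C. Proof of Theorem 3.1(ii)

**Step 1. A $k$-dimensional set that a linear map spreads out.** For a large integer $Q$, put
$$m=Q^{kd},\qquad r=Q^{-d},\qquad q=Q^k,\qquad h=qr,\qquad M=m^\gamma=\sqrt m\,q^{3/2}/h.$$
Let $k_0=\min(k,d-k)$, $h_0=\min(h,1/q)$ and $U=(h_0\mathbb Z\cap[0,1))^{k_0}$. Then $|U|=h_0^{-k_0}=q^{d-k}=h^{-k}$.

The set $U$ has $q^{d-k-k_0}$ residue classes modulo $q^{-1}\mathbb Z^{k_0}$. Match them bijectively with $(r\mathbb Z\cap[0,h))^{d-k-k_0}$, and let $z(u)$ be the point matched with the class of $u$. Define
$$X=\big\{(u,z(u),t):\ u\in U,\ t\in(r\mathbb Z\cap[0,h))^k\big\}\subset\mathbb R^d.$$
Thus $X$ has $m$ points, arranged in $h^{-k}$ *plates* of dimension $k$ and side $h$. We have $\mathcal N(X,\rho)\lesssim\rho^{-k}$. For $\rho\le h$, cover each plate separately. For $\rho\ge h$, use that $X$ lies within $O(h)$ of a $k_0$-dimensional cube.

Let $\Lambda(u,z,t)=(u,z/h,t/h)$. Distinct points of $\Lambda X$ differ by at least $1/q$ in some coordinate. This remains true if $t$ ranges over all of $r\mathbb Z^k$.

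**Step 2. The labeled points.** Let $\delta_Q$ be the largest multiple of $r$ not exceeding $(M\sqrt{\ln m})^{-2/(k+3)}$. Since $k<k^*<d$, we have $r=o(\delta_Q)$ and $\delta_Q=o(1/q)$.

Partition $\mathbb R^d$ into half-open grid cubes of side $\delta_Q$. Keep one residue class of cube indices modulo $12$, chosen so that the kept part $X'$ of $X$ has at least $12^{-d}m$ points. Call the part of $X'$ in one cube a *cluster*. There are two cases.

- If $h<\delta_Q$, then $k_0=k$ and $h_0=h$, and a cube meets $O((\delta_Q/h)^k)$ plates. Put $v_1=3\delta_Qe_1$ and $v_2=6\delta_Qe_1$.
- If $h\ge\delta_Q$, then $h_0\ge\delta_Q$, and a cube meets at most one plate. Put $v_1=3\delta_Qe_1$ and $v_2=3\delta_Qe_d$.

In both cases a cluster has $O((\delta_Q/r)^k)=O(m\delta_Q^k)$ points. Let $V=\{0,v_1,v_2,v_1+v_2\}$, and let $\chi$ take the values $1,-1,-1,1$ on these vectors.

Choose a sign $\tau$ for each cluster, written $\tau(x)$ for its points, and a sign $s_x$ for each $x\in X'$. For $x\in X'$ and $v\in V$, place an *atom* with label $y=\tau(x)\chi(v)$ at
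$$x+v+y\,s_x\,\tfrac r4e_d.$$
These atoms form $S_\pm$, and $|S_\pm|=2|X'|$. They lie in $\widetilde S=X'+V\pm\frac r4e_d$, which has covering numbers $O(\rho^{-k})$. The translates of the kept cubes by $V$ are at least $2\delta_Q$ apart, and each carries one label. Hence $\operatorname{dist}(S_+,S_-)\ge\delta_Q$.

We also have

$$\operatorname{dist}(\Lambda S_+,\Lambda S_-)\ge1/(2q).\tag{6}$$

To see this, write each atom as a lattice point, plus a shift in $[0,9\delta_Q]e_1$, plus $\pm\frac r4e_d$. The lattice point is $x$, or possibly $x+v_2$ in the second case, and it determines $x$. If two oppositely labeled atoms share it, their last coordinates differ by $r/2$. If not, their lattice points differ by at least $1/q$ in some coordinate after applying $\Lambda$, and the shifts change this difference by at most $1/(2q)$.

The *ghost* of a positive atom is the point $x+v-s_x\frac r4e_d$. Put $\tilde x=x-s_x\frac r4e_d$. Then $\tilde x+V$ consists of two ghosts and two negative atoms. With $\Box f(\tilde x)=\sum_{v\in V}\chi(v)f(\tilde x+v)$, we get

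$$\tau(x)\,\Box f(\tilde x)=\sum_{\text{two ghosts}}f\ -\sum_{\text{two negative atoms}}f.\tag{7}$$

**Step 3. Choosing the signs.** Let $\mathcal F=\varepsilon M\mathcal B_2$, and let $\bar\psi$ denote clipping to $[-1,1]$. Define the nonnegative quantities
$$\Phi_1=\sup_{f\in\mathcal F}\Big(\operatorname*{mean}_{S_+}\psi(f)-\operatorname*{mean}_{\text{ghosts}}\psi(f)\Big),\qquad\Phi_2=\sup_{f\in\mathcal F}\ \operatorname*{mean}_{x\in X'}\ \tau(x)\,\bar\psi(\Box f(\tilde x)).$$
We claim that, for a small constant $\varepsilon$ and all large $Q$, some choice of signs gives $\Phi_1+\Phi_2\le0.005$. Take all signs independent and uniform.

Given $\tau$, the expression in $\Phi_1$ is a Rademacher average in the signs $s_x$, formed from values of $\psi(f)$ on $\widetilde S$. Clipping does not increase the fat-shattering dimension. By Lemma B.1 and (F2), the class $\psi\circ\mathcal F$ has a $t$-net in normalized $\ell^2(\widetilde S)$ of log size at most $C_t(1+\varepsilon^{1/\gamma}m)$. Therefore
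$$\mathbb E\Phi_1\le Ct+C_t'\sqrt{1/m+\varepsilon^{1/\gamma}}.$$
This is as small as we wish if we choose $t$, then $\varepsilon$, then $Q$.

For $\Phi_2$, fix the signs $s_x$. Split $X'$ into $O(m\delta_Q^k)$ sets $Y$, each containing at most one point of each cluster. For a neuron $g=\sigma(w\cdot x+b)$ with $|w|=1$, we show that

$$\sum_{x\in Y}|\Box g(\tilde x)|^2\lesssim\delta_Q^{3-k}.\tag{8}$$

The operator $\Box$ annihilates affine functions, so only cubes within $O(\delta_Q)$ of the hyperplane $w\cdot x+b=0$ contribute.

- If $h<\delta_Q$, each term is $O(\delta_Q^2w_1^2)$. The cubes lie in $O(\delta_Q^{1-k})$ rows parallel to $e_1$, and $O(1/|w_1|)$ cubes contribute in each row.
- If $h\ge\delta_Q$, each term is $O(\delta_Q^2\min(w_1^2,w_d^2))$. Counting along $e_1$, the number of contributing plates is $\lesssim h\,h_0^{-k_0}/|w_1|=h^{1-k}/|w_1|$. Counting along $e_d$, each has $O((h/\delta_Q)^{k-1}/|w_d|)$ contributing cubes.

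Both cases give (8). Only bounded $b$ matter, so the parameters $(w,b)$ have an $m^{-3}$-net of size $m^{O(1)}$. The signs $\tau(x)$, $x\in Y$, are independent. Contraction and the maximal inequality, applied to each $Y$, give
$$\mathbb E\Phi_2\lesssim\delta_Q^k\cdot\varepsilon M\,\delta_Q^{(3-k)/2}\sqrt{\ln m}\le\varepsilon.$$
This proves the claim. Fix such signs.

**Step 4. Cheap networks make errors.** Suppose $f\in\mathcal F$ satisfies $f\ge1$ on $99.5\%$ of $S_+$. Since $\Phi_1\le0.005$, the mean of $\psi(f)$ over ghosts is at least $0.99$. Thus at most $2\%$ of the ghosts have $f<1/2$.

Let $e$ be the fraction of $S_-$ on which $f>0$. By (7), $\tau(x)\Box f(\tilde x)\ge1$ outside a fraction $0.04+2e$ of $X'$. Hence $1-2(0.04+2e)\le\Phi_2\le0.005$, and $e\ge1/5$.

**Step 5. Training returns a cheap network.** Let $n\ge2C_0m$. Take $\mu$ as in Lemma A.4 with $\pi_-=pm/n$, where $p$ is a small constant. With probability at least $0.9$ there are at most $10pm$ negative samples. Apply Lemma A.2 to $\Lambda\mathcal T$, using (6), and compose the result with $\Lambda$. This fits $\mathcal T$ at cost
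$$\lesssim\sqrt{pm}\;q^{3/2}/h=\sqrt p\,M.$$
If $p$ is small, Lemma A.4 and Step 4 show that, with probability at least $0.8$, every trained network has $\mathcal E(f)\ge pm/(5n)$.

Finally, given $n$ and $\delta$, take the largest $Q$ with $m\le c\min\{n,\delta^{-k^*}/\ln(1/\delta)\}$. Then $m$ is comparable to this bound. Since $\delta_Q^{-k^*}\lesssim m\ln m$, a small $c$ also ensures $\delta_Q\ge C\delta$. ∎

## Appendix D. Proof of Theorem 3.2

Let $\mathcal B_j^\circ$ consist of the functions in $\mathcal B_j$ that vanish somewhere in $[-2,2]^d$. They are uniformly bounded on that cube.

**Lemma D.1 (Increments).** *Let $x_i,x_i'\in[-2,2]^d$ satisfy $|x_i-x_i'|\le r\le1$ for $i\le n$. Let $H\ge1$ and $0<p<2$. Suppose that, for all $j<l$ and $0<t\le r$, the class $\mathcal B_j^\circ$ has sup-norm log covering number at most $Ht^{-p}$ on $\{x_i'\}$. Then, for independent uniform signs $\epsilon_i$,*
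$$R_l:=\mathbb E\sup_{g\in\mathcal B_l}\sum_i\epsilon_i\big(g(x_i)-g(x_i')\big)\lesssim\sqrt{nH}\;r^{1-p/2}.$$

*Proof.* Clearly $R_1\le r\sqrt n$. For $R_{j+1}$ it suffices to consider the functions $\pm\sigma(g)$ with $g\in\mathcal B_j$. We may assume $g\in\mathcal B_j^\circ$, since shifting a function of constant sign until it first vanishes on the cube does not change the increments of $\sigma(g)$.

Partition $\mathcal B_j^\circ$ into at most $\exp(Hr^{-p})$ groups $\Gamma$, each within $r$ of a vector $u^\Gamma$ on $\{x_i'\}$. Put
$$Y_\Gamma=\sup_{g\in\Gamma}\sum_i\epsilon_i\big(\sigma(g(x_i))-\sigma(g(x_i'))\big).$$
Split the sum in two and apply contraction to each part. Dudley's bound then gives
$$\mathbb EY_\Gamma\le R_j+2\,\mathbb E\sup_{g\in\Gamma}\sum_i\epsilon_i\big(g(x_i')-u_i^\Gamma\big)\le R_j+C\sqrt{nH}\int_0^rt^{-p/2}dt.$$
Changing one sign changes $Y_\Gamma$ by at most $2r$. Maximizing over the groups and the overall sign therefore adds at most $Cr\sqrt{nHr^{-p}}$ to the expectation. Hence $R_{j+1}\le R_j+C\sqrt{nH}\,r^{1-p/2}$. ∎

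Put $p_j=1-1/(2^j-1)$, so that $p_1=0$ and $p_{j+1}=2/(3-p_j)$. We show by induction that, on $S$,
$$\operatorname{fat}_{\mathcal B_j}(t)\lesssim t^{-p}\qquad\text{for every }p>p_j\text{ and }0<t\le1.$$
For $j=1$ the left side is at most $d+1$.

Assume the claim up to $j$, and let $p_j<p<2$. Apply (F2) on a $t/4$-net of $S$, which has $O(1/t)$ points, and use the Lipschitz property. This verifies the hypothesis of Lemma D.1 for depth $j+1$ with $H=O(1)$. If $\mathcal B_{j+1}$ $t$-shatters $n\ge C$ points, Lemmas A.3 and D.1 give
$$tn\lesssim\sqrt n\;n^{-1+p/2}.$$
Thus $n\lesssim t^{-2/(3-p)}$, which completes the induction.

By (4), minimum-norm networks lie in $C\delta^{-2}\mathcal B_l$. Since $2p_l=\alpha_l$, the theorem follows from (F1). ∎

## Appendix E. Proof of Theorem 3.3

The following lemma shows that one family of neurons, switched on and off by cell, can memorize values in many cells at once.

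**Lemma E.1 (Gated memorization).** *Let $\mathcal C$ be a finite set of cells, and let $q\ge1$. For each $c\in\mathcal C$, suppose we are given:*

- *points $\omega_{c,i}$ in the unit ball of $\mathbb R^{d'}$ such that all $\pm\omega_{c,i}$ are $1/q$-separated;*
- *values $y_{c,i}\in[-1,1]$, at most $\nu$ of which are nonzero;*
- *uniform random signs $s_{c,i}$, independent within the cell.*

*Then there is a random measure, of expected mass $\lesssim q^2\sqrt{\nu\ln(2|\mathcal C|)}$, on triples $(\epsilon,\ell,\mathcal G)$ such that for all $c,i$*
$$y_{c,i}=\int\epsilon\;\sigma\big(\ell(s_{c,i}\omega_{c,i})-2\cdot\mathbf 1[c\notin\mathcal G]\big).$$
*Here $\epsilon=\pm1$, $\mathcal G\subset\mathcal C$, and $\ell\in\mathcal B_1$ satisfies $|\ell|\le2$ on the unit ball.*

*Proof.* The function
$$g_c(z)=\sum_iy_{c,i}s_{c,i}\big[\varphi(q(z-\omega_{c,i}))-\varphi(q(z+\omega_{c,i}))\big]$$
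equals $y_{c,i}$ at $s_{c,i}\omega_{c,i}$. Its density $a_c(\theta)$ from Lemma A.1 is a Rademacher sum of at most $\nu$ terms of size $O(q^2)$. Hence $a^*(\theta)=\max_c|a_c(\theta)|$ has expectation $\lesssim q^2\sqrt{\nu\ln(2|\mathcal C|)}$. Now write
$$a_c(\theta)=\sum_{\epsilon=\pm1}\epsilon\int_0^{a^*(\theta)}\mathbf 1[\epsilon a_c(\theta)>t]\,dt,$$
and take $\ell=\ell_\theta$ and $\mathcal G=\{c:\epsilon a_c(\theta)>t\}$. Subtracting $2$ switches the neuron off. ∎

**Step 1. The construction.** Let $Q$ be a large multiple of $4$. Let $0<\xi<1/10$ be a small constant, and put $q=Q^\xi$. The two parts use the following parameters.

| | $J$ | $N_0$ | $N_1,\dots,N_J$ | $N_{J+1}$ | $\nu_0$ | $r$ |
|---|---|---|---|---|---|---|
| (i) | $0$ | $Q^4$ | none | $Q$ | $Q^3$ | $Q^{-8}$ |
| (ii) | large constant | $Q^{J+2}$ | $Q$ | $Q^2$ | $1$ | $Q^{-4J-6}$ |

Put $\Delta_j=1/(2^{j+1}N_0\cdots N_j)$ and $\delta_Q=\Delta_{J+1}$, and let
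$$X=\Big\{\sum_{j=0}^{J+1}a_j\Delta_j:\ a_j\in\{0,\dots,N_j-1\}\Big\}\subset[0,1].$$
This set is $\delta_Q$-separated, and $|X|\asymp1/\delta_Q$. Label its points $+,-,-,+$ according to $a_{J+1}$ modulo $4$.

The digits after $a_j$ contribute less than $\Delta_j/2$. A bounded function of $(a_0,\dots,a_j)$ therefore extends to a piecewise linear function with knots in $\frac12\Delta_j\mathbb Z\cap[0,1]$ and slopes $O(1/\Delta_j)$. In particular,

$$\text{every bounded function of }(a_0,\dots,a_j)\text{ agrees on }X\text{ with an element of }C\Delta_j^{-2}\mathcal B_2.\tag{9}$$

Fix $d'$ large in terms of $J$ and $\xi$. In part (i), let $Z$ be a single point of $\mathbb R^0$. In part (ii), put
$$N_*=\lfloor Q^2q^{-5}\rfloor,\qquad r_j=Q^{-2J-4-2j},$$
so that $r_{J+1}=r$ and $\Delta_j^2\asymp r_j$ for $0\le j\le J$. Choose $\omega_1,\dots,\omega_{N_*}$ in the unit ball of $\mathbb R^{d'}$ with all $\pm\omega_i$ being $1/q$-separated. With independent uniform signs $s_{j,i}$, let
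$$Z=\big\{(r_js_{j,i_j}\omega_{i_j})_{j=1}^J:\ 1\le i_1,\dots,i_J\le N_*\big\}.$$

Over each *base point* $(x,\zeta)\in X\times Z$, place $\nu_0$ atoms $(x,\zeta,rz)$ with the label of $x$. The offsets $z$ of all atoms are independent and uniform in the unit ball of $\mathbb R^{d'}$. There are $m=\nu_0|X||Z|\le1/r$ atoms, half of each label. They lie in dimension $d_0=1+(J+1)d'$, and we pad with zeros if $d>d_0$.

The support has covering numbers $O(1/\rho)$. This is clear for $\rho\ge C\delta_Q$, and it follows from $m\le1/r$ for $\rho\le Cr$. At the scales in between, $|X|$ balls suffice in part (i). In part (ii), $|X|N_*^j\le1/r_j$ balls suffice when $Cr_{j+1}\le\rho\le Cr_j$.

A *level-$j$ cell* is specified by $(a_0,\dots,a_j;\,i_1,\dots,i_j)$. Let $\mathcal C$ be the set of level-$J$ cells, and put
$$M=\sqrt{m/|Z|}\;r^{-3/4},\qquad\nu=(Mr)^2q^{-5}.$$
In part (i), $M=Q^{10}$ and $\nu=Q^4q^{-5}$. In part (ii), $M=Q^{4J+13/2}$ and $\nu=Qq^{-5}$. In both parts, $M\lesssim\delta_Q^{-2}$.

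**Step 2. Networks of cost $o(M)$ do not separate the classes.** Write $\mathbf x_1,\dots,\mathbf x_m$ for the atoms and $y_i$ for their labels. We prove that, for every $Z$,

$$\mathbb E\sup_{g\in\mathcal B_{l+1}}\frac1m\sum_iy_i\,g(\mathbf x_i)\lesssim\frac1M.\tag{10}$$

We use an observation of Huster et al. (2018). Restrict $g\in\mathcal B_j$ to a line, and extend its slope by zero at $\pm\infty$. Then the slope has total variation at most $2$. This holds for $j=1$ and is preserved by absolutely convex combinations. It is also preserved by $\sigma$: the slope is nonpositive on entering an interval where $g\le0$ and nonnegative on leaving it, so replacing it by zero there adds no variation.

On a line parallel to $e_1$, the quantity
$$|g(x)-g(x+\delta_Q)-g(x+2\delta_Q)+g(x+3\delta_Q)|$$
is at most $\delta_Q$ times the variation of the slope on $(x,x+3\delta_Q)$. Hence $|\sum_{x\in X}y(x)g(x,\zeta,rz)|\le2\delta_Q$ for all $\zeta,z$. All offsets have the same law, so for every $g\in\mathcal B_{l+1}$,
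$$\frac1m\sum_iy_i\,\mathbb Eg(\mathbf x_i)\le2\delta_Q/|X|\lesssim1/M.$$

The base points lie on $|Z|$ lines. On each of them, a function in $\mathcal B_j^\circ$ is a difference of two convex functions with bounded values and slopes. By (F5), Lemma D.1 applies to the pairs formed by each atom and its base point, with $p=1/2$ and $H=C|Z|$. By symmetrization, the centered part of (10) is therefore $\lesssim\sqrt{|Z|/m}\;r^{3/4}=1/M$. This proves (10).

**Step 3. The gates in part (ii).** For a function $Y$ from level-$j$ cells to $[-1,1]$, let $K_j(Y)$ be the infimal path norm of a depth-$(j+2)$ network that reads only $x,\zeta_1,\dots,\zeta_j$ and equals $Y$ on the base points. We claim that, for every fixed $Y$,

$$\mathbb EK_j(Y)\lesssim1/r_{j+1}\qquad(0\le j\le J).\tag{11}$$

For $j=0$ this follows from (9). For $j\ge1$, fix a value $a$ of the digit $a_j$. Apply Lemma E.1 to the level-$(j-1)$ cells, the points $\omega_i$, the signs $s_{j,i}$, and the values of $Y$ at $a_j=a$. Summing over $a$ expresses $Y$ as an integral of neurons
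$$\pm\sigma\big(\ell(\zeta_j/r_j)-2\cdot\mathbf 1[a_j\ne a]-2\cdot\mathbf 1[c\notin\mathcal G]\big).$$
The first two terms inside $\sigma$ cost $O(1/r_j)$, using (9). The measure depends only on the signs of level $j$, which are independent of the earlier signs. Given the measure, the last term therefore has expected cost $O(1/r_j)$ by induction. Hence
$$\mathbb EK_j(Y)\lesssim Q\cdot q^2\sqrt{N_*\ln Q}\,/\,r_j\lesssim Q^2/r_j=1/r_{j+1}.$$

**Step 4. The sample can be fitted at cost $o(M)$.** Let $n\ge C_0m$. Take $\mu$ as in Lemma A.4 with $\pi_-=\nu|\mathcal C|/(2n)$, which is $o(1)$. Draw the indices of the sampled atoms independently of all offsets and signs. Two events have probability $1-o(1)$.

- Every cell contains at most $\nu$ negative samples. Each count is binomial with mean $\nu/2$, and $\nu$ is a positive power of $Q$.
- The vectors $\pm z$, over all atoms, are $1/q$-separated. The failure probability is $O(m^2q^{-d'})$.

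Condition on the sampled indices and on the offsets up to sign. The signs of the offsets remain independent and uniform. Apply Lemma E.1 to the indicator $I$ of the sampled negative atoms. It expresses $I$ as an integral of neurons $\pm\sigma(\ell(z)-2\cdot\mathbf 1[c\notin\mathcal G])$ with expected mass
$$\lesssim q^2\sqrt{\nu\ln Q}=Mr\sqrt{(\ln Q)/q}=o(Mr).$$
The function $1-2I$ fits $\mathcal T$. It remains to show that a unit of mass costs $O(1/r)$.

In part (ii), the term $\ell(z)$ costs at most $1/r$, and the gate has expected cost $O(1/r)$ by (11) and independence. The depth is $l_0=J+3$.

In part (i), all neurons share one first layer. It consists of the units $\sigma(rz_i+1)$ for $i\le d'$, and $\Delta_0^{1/2}\sigma(x-i\Delta_0/2)$ for $0\le i\le2/\Delta_0$. Thus $\|W_1\|_F=O(1)$. A gate is a function of $a_0$. It is therefore a constant plus a combination of the latter units, with $O(1/\Delta_0)$ coefficients of size $O(\Delta_0^{-3/2})$. Since $\Delta_0^{-2}\asymp1/r$, every row of $W_2$ has norm $O(1/r)$. Rescale each second-layer neuron so that its row norm equals the magnitude of its output weight. Then $\|W_2\|_F\|W_3\|_F$ is $O(1/r)$ times the mass. This bounds $\Pi_F$, and hence $\Pi_P$, at depth three.

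By Markov's inequality, in both parts $\mathcal T$ is fitted at cost $o(M)$ with probability $1-o(1)$. The same holds at every larger depth.

**Step 5. Conclusion.** Combine Step 4, Lemma A.4, and Markov's inequality applied to (10). With probability at least $0.8$, the supremum in (10) is $O(1/M)$, and every trained network has a positive multiple $f\in o(M)\mathcal B_l$ with $f\ge1$ on $99.5\%$ of $S_+$. Since $\psi(f)\in o(M)\mathcal B_{l+1}$,
$$\operatorname*{mean}_{S_-}\psi(f)\ge\operatorname*{mean}_{S_+}\psi(f)-o(1)\ge0.9.$$
Thus $\mathcal E(f)\ge0.9\,\pi_-$. By Fubini's theorem, we can fix the offsets and signs so that this holds with probability at least $1/2$ over $\mathcal T$.

Given $\delta$, take the largest $Q$ with $\delta_Q\ge C\delta$. For large $C$ we have $C_0m\le\delta^{-\alpha}\le n$. The resulting sizes are as follows.

- In part (i), $\delta\asymp Q^{-5}$ and $n\pi_-\asymp Q^{8-5\xi}$.
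- In part (ii), $\delta\asymp Q^{-2J-4}$ and $n\pi_-\asymp Q^{4J+3-5\xi(J+1)}$.

Choose $J$ large in part (ii), and then $\xi$ small. This gives $0.9\,n\pi_-\ge\delta^{-\alpha+\eta}$ for all small $\delta$. ∎

## Appendix F. Proof of Corollary 3.4

For $l=2$, apply Theorem 3.1(ii) with $k=1$ and $\delta=n^{-a}$, where $1/k^*<a<1$. The error is at least $e_n=c$. For $l\ge3$, apply Theorem 3.3(i) with $\eta=1/10$ and $\delta=n^{-5/8}$. The error is at least $e_n=n^{-1/16}$. In both constructions, each class has mass at least $e_n$.

Integrating (3) over $\rho$ gives $\mathbb E\operatorname{dist}(x,\mathcal T)\lesssim(\ln n)/n$. The same argument within one class gives $\mathbb Ed_{++}+\mathbb Ed_{--}\lesssim(\ln n)/(ne_n)=o(\delta)$. By Markov's inequality, with probability at least $5/6$ the sample satisfies both bounds up to a constant factor. Since $d_{+-},d_{-+}\ge\delta$, formula (2) gives
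$$\frac{\sqrt d\,(1-\rho_{\mathcal T})}{\delta_0}+|CC(\mathcal T)|\le\frac{C\ln n}{n\delta}\le n^{-c}e_n.$$
This event and the error bound hold together with probability at least $1/3$.

If $f$ classifies $\mathcal T$ correctly, Theorem 3.2 of Jin et al. (2019) states, without any smoothness assumption, that $\mathcal E(f)\le\sqrt d\,(1-\rho_{\mathcal T})/\min(\delta_0,\delta_f)$. Hence $\min(\delta_0,\delta_f)\le n^{-c}\delta_0$, and so $\delta_f\le n^{-c}\delta_0\le n^{-c}\delta_{\mathcal T}$. ∎
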